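# On the sum capacity of product broadcast channels and its polynomial superadditivity in the number of receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with two broadcast channels to the same receivers can sometimes exceed the sum of their sum capacities by coding across them. We ask how large this gain can be for discrete memoryless channels with $K$ receivers and private messages.

(i) For every $K\ge2$ we construct pairs of channels whose gain factor is at least $(1-\delta)\sqrt K/2$, with $\delta>0$ arbitrary. In each channel the receivers are ordered by the more capable relation, so that serving a single receiver attains its sum capacity. Hence, with enough receivers, two channels of arbitrarily small sum capacity can have a product of arbitrarily large sum capacity.

(ii) If one of two channels is so ordered, the factor is at most $\sqrt K+1$. For two arbitrary channels it is at most $\frac52K^{2/3}$.

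(iii) For two receivers and any number of arbitrary components, the supremum of the factor is exactly $3/2$.

## I. Introduction

Suppose that a sender reaches $K$ receivers over two independent broadcast channels $\mathfrak q$ and $\mathfrak q'$, and has one private message for each receiver. Let $SR^*$ denote the sum capacity. Separate codes on the two channels achieve $SR^*(\mathfrak q)+SR^*(\mathfrak q')$. How much more can a joint code achieve?

For one receiver there is no gain. There is also none for degraded components [1], [2], [3]. Geng, Gohari, Nair and Yu [4] went beyond degraded components and found the capacity regions of two-receiver products that are reversely semi-deterministic or reversely more capable. They also gave a reversely more capable product on which joint coding raises the sum rate by a little under four per cent [4, Lemma 8]. Related capacity results for sums of channels appear in [5].

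Larger gains are known for wireless models at high power. The two-receiver schemes of [6], [7] deliver three symbols over two subchannels, each of which alone supports one [8]. Joudeh and Clerckx [9] study when such models are separable. Parallel interference channels, whose transmitters cannot cooperate, are also inseparable [10]. For broadcast channels, we know of no earlier example in which the gain factor is unbounded, and of no general upper bound better than the trivial one, $K$.

We prove that the factor can grow like $\sqrt K$ with only two components. The example lies in the $K$-receiver version of the reversely more capable class of [4], and within that class it is optimal up to a factor of $2+o(1)$. We also prove that no pair of channels has a gain linear in $K$. For two arbitrary components the growth exponent therefore lies between $1/2$ and $2/3$. We do not determine it.

These results concern the capacity itself. Huang, Liu and Liu [11] recently showed that Marton's *formula* can be superadditive on two copies of one channel, whereas $SR^*(\mathfrak q\times\mathfrak q)=2SR^*(\mathfrak q)$ always. The effect found here is closer to the superactivation of quantum capacity [12], although it is entirely classical and the component capacities are small rather than zero.

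### A. Preliminaries

All alphabets are finite, logarithms are to base 2, and $[K]=\{1,\dots,K\}$. A code of length $n$ for a channel $\mathfrak q(y_1,\dots,y_K|x)$ maps independent uniform messages $M=(M_1,\dots,M_K)$, of rates $R_1,\dots,R_K$, to a word $X^n$. Receiver $k$ estimates $M_k$ from $Y_k^n$. The sum capacity $SR^*(\mathfrak q)$ is the supremum of $\sum_kR_k$ over sequences of codes whose error probabilities all tend to zero.

The sum capacity depends only on the marginal channels. We therefore take the outputs to be conditionally independent given the input. We write $C_k(\mathfrak q)=\max_{p(x)}I(X;Y_k)$, so that $C_k(\mathfrak q)\le SR^*(\mathfrak q)\le\sum_kC_k(\mathfrak q)$.

We use the following standard form of Marton's inner bound [13], [14, Ch. 8]. Its derivation is recalled in Appendix B.

**Lemma 1 (Inner bound).** *Let $S\subseteq[K]$ and $U_S=(U_k)_{k\in S}$. Suppose that $(W,U_S)\to X^n\to(Y_k^n)_{k\in S}$ is a Markov chain, where the outputs come from $n$ uses of $\mathfrak q$. Then*

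$$H(U_S|W)-\sum_{k\in S}H(U_k|Y_k^n,W)\le n\,SR^*(\mathfrak q).\tag{1}$$

*Equivalently,*

$$\sum_{k\in S}I(U_k;Y_k^n|W)\le n\,SR^*(\mathfrak q)+\sum_{k\in S}H(U_k|W)-H(U_S|W).\tag{2}$$

*1) The classes of channels considered:*

**Definition 1.** The *product* $\mathfrak q\times\mathfrak q'$ has input $(X,X')$. The two components act independently, and receiver $k$ observes $(Y_k,Y_k')$. When the denominator is positive, the *gain* of the pair is

$$G(\mathfrak q,\mathfrak q')=\frac{SR^*(\mathfrak q\times\mathfrak q')}{SR^*(\mathfrak q)+SR^*(\mathfrak q')}.$$

Since $C_k(\mathfrak q\times\mathfrak q')=C_k(\mathfrak q)+C_k(\mathfrak q')$, we always have $1\le G\le K$.

**Definition 2.** A channel is *more capable* if its receivers can be numbered so that

$$I(X;Y_1)\ge I(X;Y_2)\ge\dots\ge I(X;Y_K)\quad\text{for every }p(x).\tag{3}$$

A pair $\mathfrak q,\mathfrak q'$ is *reversely more capable* if $\mathfrak q$ satisfies (3) and $\mathfrak q'$ satisfies the opposite inequalities.

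### B. Organization and summary of results

Section II constructs reversely more capable pairs with gain at least $(1-\delta)\sqrt K/2$ (Theorem 1). The components are linear channels over a finite field. Their sum capacities are found by the polynomial method, and the joint code rests on the Leibniz rule.

Section III proves that $G\le\sqrt K+1$ when one component is more capable (Theorem 2), and that $G\le\frac52K^{2/3}$ for every pair (Theorem 3). Section IV uses the $\lambda$-sum-rate of [4] to obtain the exact constant $3/2$ for two receivers (Theorem 4). The entropy inequality needed in Section II is proved in Appendix A.

## II. The gain from joint coding is unbounded

We proceed in three steps. First we recall the sum capacity of a more capable channel and state an entropy inequality over finite fields. Next we use that inequality to show that a certain triangular channel is more capable. Finally we give a code for the product of two triangular channels with opposite orders.

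### A. Definitions and preliminary results

The first lemma is known; see [15], [16] for two receivers and [17] for more. We include its short proof.

**Lemma 2.** *Let $\mathfrak q$ satisfy (3). Then, whenever $W\to X^n\to(Y_k^n,Y_{k+1}^n)$ is a Markov chain,*

$$I(X^n;Y_{k+1}^n|W)\le I(X^n;Y_k^n|W).\tag{4}$$

*Moreover, $SR^*(\mathfrak q)=C_1(\mathfrak q)$.*

*Proof.* To prove (4), write $Y$ for $Y_k$ and $Z$ for $Y_{k+1}$, and let subscripts denote time. With $T_i=(W,Y^{i-1},Z_{i+1}^n)$,

$$I(X^n;Y^i,Z_{i+1}^n|W)-I(X^n;Y^{i-1},Z_i^n|W)=I(X_i;Y_i|T_i)-I(X_i;Z_i|T_i).$$

The right side is nonnegative by (3), applied for each value of $T_i$. Summing over $i$ gives (4).

Now take a reliable sequence of codes, and put $M^k=(M_1,\dots,M_k)$. By Fano's inequality and (4),

$$\begin{aligned}nR_k-o(n)&\le I(X^n;Y_k^n|M^{k-1})-I(X^n;Y_k^n|M^k)\\&\le I(X^n;Y_k^n|M^{k-1})-I(X^n;Y_{k+1}^n|M^k),\end{aligned}$$

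where $Y_{K+1}$ is a constant. The sum over $k$ telescopes to $I(X^n;Y_1^n)\le nC_1(\mathfrak q)$. This rate is achieved by serving receiver 1 alone. ∎

For the rest of this section, $\mathbb F$ is a finite field with $Q>16$ elements, and

$$\beta=1-\frac4{\log Q}.$$

**Lemma 3.** *Let $A,B$ be random vectors in $\mathbb F^d$ with any joint distribution. Let $u$ be a uniform element of $\mathbb F$, independent of $(A,B)$. Then*

$$H(A+uB\,|\,u)\ge\beta H(A).$$

*Proof.* See Appendix A. ∎

**Remark 1.** The constant does not depend on $d$, although the same scalar $u$ multiplies all $d$ coordinates. The lemma is an entropy form of the finite field Kakeya theorem of Dvir [18], in the sharper version of Dvir, Kopparty, Saraf and Sudan [19]. The passage between such theorems and entropy inequalities, by type classes and random projections, follows ideas found in Green and Ruzsa [20].

**Definition 3.** The *triangular channel* $\mathfrak t_d$ has input $(a_1,\dots,a_K)\in(\mathbb F^d)^K$. With probability $\beta^{k-1}$, receiver $k$ observes

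$$\Big(u_k,\dots,u_K,\ \sum_{i\ge k}u_ia_i\Big),$$

and otherwise it observes an erasure. The $u_i$ are independent uniform elements of $\mathbb F$. The coefficients and the erasure are drawn afresh for each receiver, independently of each other and of the input.

The *reversed triangular channel* $\mathfrak t'_d$ is its mirror image. It has input $(b_1,\dots,b_K)\in(\mathbb F^d)^K$. With probability $\beta^{K-k}$, receiver $k$ observes

$$\Big(v_1,\dots,v_k,\ \sum_{j\le k}v_jb_j\Big),$$

with independent uniform $v_j\in\mathbb F$, and otherwise it observes an erasure.

Scalar triangular channels with coefficients unknown to the sender appear in [8] and [21]. We will need vector inputs.

### B. Sum capacity of the triangular channels

**Claim 1.** *For all $d$ and $d'$, the pair $\mathfrak t_d,\mathfrak t'_{d'}$ is reversely more capable, and*

$$0<SR^*(\mathfrak t_d)\le d\log Q,\qquad 0<SR^*(\mathfrak t'_{d'})\le d'\log Q.$$

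*Proof.* Fix any input distribution for $\mathfrak t_d$, and let $A_k=\sum_{i\ge k}u_ia_i$. Then

$$I(X;Y_k)=\beta^{k-1}H(A_k|u_k,\dots,u_K).$$

We have $A_k=A_{k+1}+u_ka_k$. Apply Lemma 3 for each value of $(u_{k+1},\dots,u_K)$ and average. This gives

$$H(A_k|u_k,\dots,u_K)\ge\beta\,H(A_{k+1}|u_{k+1},\dots,u_K),$$

and so $I(X;Y_k)\ge I(X;Y_{k+1})$. By Lemma 2, the sum capacity is $C_1(\mathfrak t_d)$, which is positive and at most $d\log Q$. The reversed channel is treated in the same way. ∎

### C. A code for the product

**Theorem 1.** *For every $K\ge2$ and $\delta>0$ there is a reversely more capable pair of $K$-receiver channels with*

$$G(\mathfrak q,\mathfrak q')\ge(1-\delta)\frac{\sqrt K}{2}.$$

*Proof.* Let $\mathcal P_t$ be the space of homogeneous polynomials of degree $t$ over $\mathbb F$ in the formal variables $s_1,\dots,s_K$. Its dimension is $N_t=\binom{K+t-1}{t}$. Put

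$$t=\lceil\sqrt K\rceil-1\ge1,\qquad d=KN_{t-1},\qquad d'=N_{t+1}.$$

Take $\mathfrak q=\mathfrak t_d$ and $\mathfrak q'=\mathfrak t'_{d'}$. Identify $\mathbb F^d$ with $(\mathcal P_{t-1})^K$ and $\mathbb F^{d'}$ with $\mathcal P_{t+1}$.

*Encoding.* Let $g_1,\dots,g_K$ be independent and uniform in $\mathcal P_t$. The polynomial $g_k$ is meant for receiver $k$. Write $\partial_i$ for the formal derivative with respect to $s_i$. The inputs to the two channels are

$$a_i=(\partial_ig_1,\dots,\partial_ig_K),\qquad b_j=s_jg_j.$$

*Decoding.* Suppose that neither output of receiver $k$ is erased. From $\mathfrak q$ it learns the operator $D=\sum_{i\ge k}u_i\partial_i$ and the polynomials $Dg_1,\dots,Dg_K$. From $\mathfrak q'$ it learns $v_1,\dots,v_k$ and the polynomial

$$f=\sum_{j\le k}v_js_jg_j.$$

We have $Ds_j=0$ for $j<k$ and $Ds_k=u_k$. The Leibniz rule therefore gives

$$Df-\sum_{j\le k}v_js_j\,Dg_j=\sum_{j\le k}v_j(Ds_j)\,g_j=u_kv_k\,g_k.\tag{5}$$

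The receiver can compute the left side, so it recovers $g_k$ whenever $u_kv_k\ne0$.

*Rate.* Consider the event that both outputs arrive and $u_kv_k\ne0$. It is known to the receiver and independent of the inputs. Its probability is

$$\rho=\beta^{K-1}(1-1/Q)^2.$$

Thus $I(g_k;Y_k,Y_k')\ge\rho N_t\log Q$. The $g_k$ are independent, so (2) yields

$$SR^*(\mathfrak q\times\mathfrak q')\ge\rho KN_t\log Q.$$

Let $L=t+1=\lceil\sqrt K\rceil$. Then

$$\frac{d+d'}{N_t}=\frac{Kt}{K+t-1}+\frac{K+t}{t+1}\le L+\frac{K-1}{L}=2\sqrt K+\frac{(L-\sqrt K)^2-1}{L}\le2\sqrt K.$$

Hence

$$SR^*(\mathfrak q\times\mathfrak q')\ge\rho KN_t\log Q\ge\rho\,\frac{\sqrt K}{2}\,(d+d')\log Q.\tag{6}$$

By Claim 1, the gain is at least $\rho\sqrt K/2$. For fixed $K$, we have $\rho\to1$ as $Q\to\infty$. ∎

**Remark 2.** The code is related to the coded caching scheme of Maddah-Ali and Niesen [22]. If the coefficients of $g_j$ are viewed as pieces of a file, then $(\partial_kg_j)_j$ plays the role of the cache of user $k$, and $\sum_js_jg_j$ that of the coded multicast. A channel that handed these caches to the receivers directly would have a large sum capacity of its own. The random triangular mixing removes that capacity, and (5) shows that decoding survives the mixing.

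**Remark 3.** In [4], the gain comes from a common layer that is decoded jointly across the components. With one layer common to all $K$ receivers, that scheme has sum rate $\min_k\{I(W;Y_k)+I(W';Y_k')\}$ plus one term of the form (1) for each component. Its gain is therefore at most 2, whatever the value of $K$.

**Corollary 1.** *For every $\epsilon\in(0,1]$ and every $K\ge576/\epsilon^4$ there are $K$-receiver channels with*

$$SR^*(\mathfrak q)+SR^*(\mathfrak q')\le\epsilon\qquad\text{and}\qquad SR^*(\mathfrak q\times\mathfrak q')\ge1/\epsilon.$$

*Proof.* Start with the channels in the proof of Theorem 1, with $Q$ so large that $\rho\ge1/2$. Put $\sigma=(d+d')\log Q$ and $\tau=\lceil\sigma/\epsilon\rceil$. Since $\sigma\ge1$, we have $\epsilon/2\le\sigma/\tau\le\epsilon$.

Pass every output through a further independent erasure channel that delivers it with probability $1/\tau$. Every $I(X;Y_k)$ is divided by $\tau$, so both components remain more capable. By Lemma 2, their sum capacities add up to at most $\sigma/\tau\le\epsilon$.

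Now send the inputs of Theorem 1 unchanged $\tau$ times. With probability at least $(1-1/e)^2>1/3$, a given receiver is delivered an output of each original component. It applies (5) to the first such pair. By (2) and the second inequality in (6), the sum capacity of the product is at least

$$\frac13\,\rho\,\frac{\sqrt K}2\,\frac\sigma\tau\ge\frac{\epsilon\sqrt K}{24}\ge\frac1\epsilon.\qquad∎$$

## III. Upper bounds for products of two broadcast channels

Both bounds in this section reveal the messages and second outputs of a few receivers to everyone. They differ in how those receivers are chosen.

### A. A bound with side information

Fix a reliable sequence of codes for $\mathfrak q\times\mathfrak q'$. In this section $X,X',Y_k,Y_k'$ denote whole blocks of length $n$. Fano's inequality gives $H(M_k|Y_k,Y_k')\le n\epsilon_n$ for all $k$, with $\epsilon_n\to0$. Define

$$U_k=(M_k,Y_k').$$

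The $U_k$ are conditionally independent given $M$. Also, $(U_1,\dots,U_K)\to X\to(Y_1,\dots,Y_K)$ is a Markov chain.

For every $A\subseteq[K]$ and $k\notin A$, Fano's inequality gives

$$H(M_k|Y_k',U_A)\le I(M_k;Y_k|Y_k',U_A)+n\epsilon_n\le I(U_k;Y_k|U_A)+n\epsilon_n.\tag{7}$$

The chain rule and the Markov chain $(M,U_A)\to X'\to Y_k'$ give

$$I(M;U_k|U_A)\le nC_k(\mathfrak q')+H(M_k|Y_k',U_A).\tag{8}$$

**Claim 2.** *For every $A\subseteq[K]$,*

$$n\sum_kR_k\le I(M;U_A)+n\,SR^*(\mathfrak q')+\sum_{k\notin A}H(M_k|Y_k',U_A).$$

*Proof.* Since $U_A$ contains the messages indexed by $A$,

$$H(M)=I(M;U_A)+H(M_{A^c}|U_A).$$

The outputs of $\mathfrak q'$ are conditionally independent, so $(M,U_A)\to X'\to(Y_k')_{k\notin A}$ is a Markov chain. Apply (1) to $\mathfrak q'$ with $S=A^c$, with $W=U_A$, and with the messages as auxiliaries. This bounds $H(M_{A^c}|U_A)$ by the last two terms of the claim. ∎

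### B. Products with a more capable component

**Theorem 2.** *If $\mathfrak q$ is more capable and $\mathfrak q'$ is arbitrary, then*

$$SR^*(\mathfrak q\times\mathfrak q')\le SR^*(\mathfrak q)+SR^*(\mathfrak q')+2\sqrt{K\,SR^*(\mathfrak q)\,SR^*(\mathfrak q')}.\tag{9}$$

*In particular, $G(\mathfrak q,\mathfrak q')\le\sqrt K+1$.*

*Proof.* Number the receivers so that $\mathfrak q$ satisfies (3). Write $c=SR^*(\mathfrak q)$ and $c'=SR^*(\mathfrak q')$, and fix $\theta>0$.

Starting from $A_1=\emptyset$, define for $k=1,\dots,K$

$$r_k=H(M_k|Y_k',U_{A_k}),\qquad A_{k+1}=\begin{cases}A_k\cup\{k\}&\text{if }r_k>n\theta,\\A_k&\text{otherwise.}\end{cases}$$

Let $A=A_{K+1}$.

We first show that $A$ is small. Put

$$\Phi_k=I(X;Y_k|U_{A_k}),\qquad\Psi_k=I(X;Y_k|U_{A_{k+1}}).$$

If $k\notin A$, then $\Phi_k=\Psi_k$. If $k\in A$, then by (7),

$$\Phi_k-\Psi_k=I(U_k;Y_k|U_{A_k})\ge r_k-n\epsilon_n.$$

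By (4), $\Phi_{k+1}\le\Psi_k$ for $k<K$. Hence $\sum_k(\Phi_k-\Psi_k)\le\Phi_1\le nc$. With $c_n=c+K\epsilon_n$, it follows that

$$\sum_{k\in A}r_k\le nc_n\qquad\text{and}\qquad|A|\le c_n/\theta.$$

The chain rule and (8) now give

$$I(M;U_A)=\sum_{k\in A}I(M;U_k|U_{A_k})\le n|A|c'+\sum_{k\in A}r_k\le n\Big(\frac{c_nc'}\theta+c_n\Big).$$

For $k\notin A$, we have $H(M_k|Y_k',U_A)\le r_k\le n\theta$. Substitute these bounds into Claim 2 and let $n\to\infty$:

$$\sum_kR_k\le c+c'+\frac{cc'}\theta+K\theta.$$

The infimum over $\theta>0$ gives (9). The bound on $G$ follows from $2\sqrt{cc'}\le c+c'$. ∎

Theorems 1 and 2 together determine the order of the gain for this class.

**Corollary 2.** *For $K\ge2$, the supremum of the gain over reversely more capable pairs with $K$ receivers lies between $\sqrt K/2$ and $\sqrt K+1$.*

**Remark 4.** Under the stronger *less noisy* order there is no gain at all. Suppose that receiver 1 of $\mathfrak q$ is less noisy than every other receiver. This relation extends to $n$ channel uses [15], so

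$$H(M_k|Y_1,Y_k')\le H(M_k|Y_k,Y_k')\le n\epsilon_n.$$

Applying (1) to $\mathfrak q'$ with $W=Y_1$ gives $H(M|Y_1)\le n\,SR^*(\mathfrak q')+Kn\epsilon_n$. Since $I(M;Y_1)\le n\,SR^*(\mathfrak q)$, the sum capacity is additive for every $\mathfrak q'$.

### C. Products of two arbitrary channels

Without an order on the receivers, inequality (4) is unavailable. Instead, we condition on a random set of the $U_k$ until small groups of the others are nearly independent. Such a group can then serve as Marton auxiliaries for $\mathfrak q$ alone. Conditioning of this kind is known as correlation rounding; see, for example, [23].

**Theorem 3.** *For any two $K$-receiver channels,*

$$SR^*(\mathfrak q\times\mathfrak q')\le\tfrac52K^{2/3}\big(SR^*(\mathfrak q)+SR^*(\mathfrak q')\big).$$

*Proof.* For $K\le15$ we have $K\le\frac52K^{2/3}$, and the trivial bound suffices. Let $K\ge16$, and put

$$r=\lceil K^{1/3}\rceil,\qquad s=\lceil K^{2/3}\rceil.$$

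Then $s+r-1\le K$. Write $c=SR^*(\mathfrak q)$, $c'=SR^*(\mathfrak q')$ and $\sigma_n=c+c'+\epsilon_n$.

Let $\mathbb E$ denote the average over all permutations $\pi$ of $[K]$, and put $W_j=(U_{\pi(1)},\dots,U_{\pi(j)})$. For $0\le j<K$, define

$$h(j)=\mathbb E\,I(M;U_{\pi(j+1)}|W_j),\qquad\gamma(j)=\mathbb E\,I(U_{\pi(j+1)};Y_{\pi(j+1)}|W_j).$$

Conditional independence given $M$ implies that, for $k\notin A$,

$$I(M;U_k|U_A)=H(U_k|U_A)-H(U_k|M).\tag{10}$$

The right side does not increase as $A$ grows, so $h$ is nonnegative and nonincreasing. Moreover, (7) and (8) with $A=\emptyset$, together with $I(U_k;Y_k)\le nc$, give $h(0)\le n\sigma_n$.

For $0\le j<s$, apply (2) to $\mathfrak q$ with $W=W_j$ and $S=\{\pi(j+1),\dots,\pi(j+r)\}$. Expand $H(U_S|W_j)$ by the chain rule, use (10), and average over $\pi$. The result is

$$r\,\gamma(j)\le nc+\sum_{i=0}^{r-1}\big(h(j)-h(j+i)\big).$$

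For each $i$,

$$\sum_{j=0}^{s-1}\big(h(j)-h(j+i)\big)=\sum_{j=0}^{i-1}\big(h(j)-h(j+s)\big)\le i\,h(0).$$

Hence there is some $j<s$ with

$$\gamma(j)\le\frac{nc}r+\frac{r-1}{2s}\,n\sigma_n.\tag{11}$$

For this $j$, apply Claim 2 with $A=\{\pi(1),\dots,\pi(j)\}$ and average over $\pi$. The first term becomes $\sum_{i<j}h(i)\le(s-1)n\sigma_n$. By (7), the last term is at most $K(\gamma(j)+n\epsilon_n)$. Using (11) and letting $n\to\infty$, we obtain

$$\sum_kR_k\le(s-1)(c+c')+\Big(c'+\frac Kr\,c\Big)+\frac{K(r-1)}{2s}(c+c').$$

Each of the first two terms is at most $K^{2/3}(c+c')$. The third is at most half of this. ∎

## IV. The exact gain for two receivers

In this section the two receivers are called $Y$ and $Z$. The $\lambda$-sum-rate of [4] is

$$\lambda\text{-}SR_M(\mathfrak q)=\max\big\{\lambda I(W;Y)+(1-\lambda)I(W;Z)+I(U;Y|W)+I(V;Z|W)-I(U;V|W)\big\},$$

where the maximum is over $(U,V,W)\to X\to(Y,Z)$. Define also

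$$D_0(\mathfrak q)=\max_{p(w,x)}\{I(W;Z)+I(X;Y|W)\},\qquad D_1(\mathfrak q)=\max_{p(w,x)}\{I(W;Y)+I(X;Z|W)\}.$$

We use two results of Geng, Gohari, Nair and Yu [4, Lemmas 1 and 4]. The minimum of the $\lambda$-sum-rate over $\lambda\in[0,1]$ is Marton's achievable sum rate. Its values at $\lambda=0$ and $\lambda=1$ are $D_0$ and $D_1$, and both are upper bounds on the sum capacity. Thus

$$\min_{\lambda\in[0,1]}\lambda\text{-}SR_M(\mathfrak q)\le SR^*(\mathfrak q)\le\min\{D_0(\mathfrak q),D_1(\mathfrak q)\}.\tag{12}$$

**Theorem 4.** *For any two-receiver channels $\mathfrak q_1,\dots,\mathfrak q_m$,*

$$SR^*(\mathfrak q_1\times\dots\times\mathfrak q_m)\le\frac32\sum_{i=1}^mSR^*(\mathfrak q_i).$$

*The constant cannot be reduced, even for reversely more capable pairs.*

*Proof.* We first check that $D_0$ is subadditive. For a product of two channels,

$$\begin{aligned}I(W;Z,Z')&\le I(W,Z';Z)+I(W,Y;Z')-I(Y;Z'|W),\\I(X,X';Y,Y'|W)&=I(X;Y|W,Z')+I(X';Y'|W,Y)+I(Y;Z'|W).\end{aligned}$$

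Add the two lines. The variable $(W,Z')$ is a valid auxiliary for the first component, and $(W,Y)$ is valid for the second. Hence $D_0(\mathfrak q\times\mathfrak q')\le D_0(\mathfrak q)+D_0(\mathfrak q')$. The same holds for $D_1$ by symmetry. By induction and (12),

$$SR^*(\mathfrak q_1\times\dots\times\mathfrak q_m)\le\frac12\sum_i\big(D_0(\mathfrak q_i)+D_1(\mathfrak q_i)\big).\tag{13}$$

Now fix one component $\mathfrak q$, and let $\lambda$ attain the minimum in (12). Evaluate the $\lambda$-sum-rate at the maximizer for $D_0$, with $U=X$ and $V$ constant. Since $I(W;Z)\le SR^*(\mathfrak q)$, we get

$$SR^*(\mathfrak q)\ge D_0(\mathfrak q)-\lambda\,SR^*(\mathfrak q).$$

The maximizer for $D_1$, with $V=X$ and $U$ constant, similarly gives

$$SR^*(\mathfrak q)\ge D_1(\mathfrak q)-(1-\lambda)\,SR^*(\mathfrak q).$$

Adding these shows that $D_0(\mathfrak q)+D_1(\mathfrak q)\le3SR^*(\mathfrak q)$. With (13), this proves the upper bound.

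For tightness, we apply the three-symbol scheme of [6], [7] to $\mathfrak t_1\times\mathfrak t'_1$ with $K=2$. Let $g_1,g_2,w$ be independent and uniform in $\mathbb F$, and send

$$(a_1,a_2)=(g_1,w),\qquad(b_1,b_2)=(w,g_2).$$

When nothing is erased, the first receiver sees $u_1g_1+u_2w$ and $v_1w$. The second, with its own coefficients, sees $u_2w$ and $v_1w+v_2g_2$. So receiver $k$ recovers $(g_k,w)$ with probability at least $\beta(1-1/Q)^2$.

Apply (2) with the independent auxiliaries $(g_1,w)$ and $g_2$. The sum capacity of the product is at least $3\beta(1-1/Q)^2\log Q$. By Claim 1, the component sum capacities add up to at most $2\log Q$. Letting $Q\to\infty$ completes the proof. ∎

## V. Conclusion

The sum capacities of two broadcast channels do not determine the sum capacity of their product to within any factor independent of the number of receivers. For reversely more capable pairs the largest gain is of order $\sqrt K$, although each component alone can do no better than serve one receiver. It follows from Theorem 1 that any upper bound on the sum capacity that is subadditive under products must be loose by a factor of order $\sqrt K$ on some more capable channel. For two receivers, the supremum of the gain is $3/2$.

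Two questions remain open. The first is the exact exponent, between $1/2$ and $2/3$, for two arbitrary components. The second is whether a product of many components can have a gain linear in $K$.

## Appendix A. Proof of Lemma 3

### A. Sets that contain many points of many lines

The multiplicity $\operatorname{mult}(P,x)$ of a polynomial $P$ at $x\in\mathbb F^n$ is the largest $m$ such that all Hasse derivatives of $P$ of order less than $m$ vanish at $x$. We use the following facts from [19].

1. If $|E|\binom{m+n-1}{n}<\binom{D+n}{n}$, then some nonzero polynomial of degree at most $D$ has multiplicity at least $m$ at every point of $E\subseteq\mathbb F^n$.
2. A Hasse derivative of $P$ of order $i$ has multiplicity at least $\operatorname{mult}(P,x)-i$ at $x$.
3. The univariate polynomial $P(x+Tb)$ has multiplicity at least $\operatorname{mult}(P,x+ub)$ at $T=u$.
4. A nonzero $P$ of degree at most $D$ satisfies $\sum_{x\in\mathbb F^n}\operatorname{mult}(P,x)\le DQ^{n-1}$.

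The next claim is a variant of the bounds in [19], proved by their method.

**Claim 3.** *Let $\Lambda\subseteq\mathbb F$ have $j\ge1$ elements, and let $E,\mathcal X\subseteq\mathbb F^n$ with $|\mathcal X|\ge Q^n/2$. Suppose that for each $x\in\mathcal X$ there is $b_x\in\mathbb F^n$ such that $x+ub_x\in E$ for all $u\in\Lambda$. Then $|E|\ge(j/3)^n$.*

*Proof.* Fix an integer $\ell\ge1$. Suppose that a nonzero polynomial $P$ of degree at most $j\ell-1$ has multiplicity at least $3\ell$ on $E$.

Let $\tilde P$ be any Hasse derivative of $P$ of order less than $2\ell$, and let $x\in\mathcal X$. By facts 2 and 3, $\tilde P(x+Tb_x)$ has multiplicity at least $\ell$ at each point of $\Lambda$. Its degree is less than $j\ell$, so it is the zero polynomial. In particular, $\tilde P(x)=0$.

Thus $P$ has multiplicity at least $2\ell$ on $\mathcal X$. Fact 4 then gives $\ell Q^n\le(j\ell-1)Q^{n-1}$, which is false because $j\le Q$.

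So no such $P$ exists, and fact 1 gives

$$|E|\ge\binom{j\ell-1+n}{n}\Big/\binom{3\ell-1+n}{n}.$$

The right side tends to $(j/3)^n$ as $\ell\to\infty$. ∎

### B. From sets to entropies

By continuity, we may assume that the joint probabilities of $(A,B)$ are rational. We may also assume that $H(A)>0$. We first show that every $\Lambda\subseteq\mathbb F$ with $j\ge1$ elements satisfies

$$\max_{u\in\Lambda}H(A+uB)\ge\frac{\log(j/3)}{\log Q}\,H(A).\tag{14}$$

Let $r$ be a large multiple of the common denominator of the probabilities. Let $\mathcal T$ be the set of pairs $(a,b)\in(\mathbb F^d)^r\times(\mathbb F^d)^r$ whose joint type is the distribution of $(A,B)$.

The first coordinates of these pairs form the whole type class $\mathcal A$ of $A$, so $\log|\mathcal A|=rH(A)-O(\log r)$. For each $u$, the set

$$\mathcal A_u=\{a+ub:(a,b)\in\mathcal T\}$$

lies in the type class of $A+uB$, so $|\mathcal A_u|\le2^{rH(A+uB)}$.

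Let $n$ be the largest integer with $2Q^n\le|\mathcal A|$. Then $n/r\to H(A)/\log Q$ as $r\to\infty$.

Choose an affine map $\phi(a)=\Gamma a+z$ from $\mathbb F^{dr}$ to $\mathbb F^n$ uniformly at random. Its values at distinct points are uniform and pairwise independent. The number of preimages in $\mathcal A$ of a fixed point therefore has mean $\mu=|\mathcal A|/Q^n\ge2$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu\le1/2$. We can thus fix $\phi$ with $|\phi(\mathcal A)|\ge Q^n/2$.

Since $\phi(a+ub)=\phi(a)+u\,\Gamma b$, Claim 3 applies to $\mathcal X=\phi(\mathcal A)$ and $E=\bigcup_{u\in\Lambda}\phi(\mathcal A_u)$. It gives

$$(j/3)^n\le|E|\le j\,2^{\,r\max_{u\in\Lambda}H(A+uB)}.$$

Taking logarithms, dividing by $r$ and letting $r\to\infty$ proves (14).

Now arrange the $Q$ numbers $H(A+uB)$, $u\in\mathbb F$, in increasing order. By (14), the $j$th is at least $H(A)\log(j/3)/\log Q$. Averaging over $j$ and using $Q!\ge(Q/e)^Q$, we get

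$$H(A+uB\,|\,u)\ge\frac{\log Q-\log(3e)}{\log Q}\,H(A)\ge\beta H(A).\qquad∎$$

## Appendix B. Proof of Lemma 1

Treat $n$ channel uses as one, and condition on a value of $W$. It then suffices to consider $n=1$ and constant $W$. Number the elements of $S$ as $1,\dots,m$. The left side of (1) equals

$$\sum_{k=1}^m\Delta_k,\qquad\Delta_k=I(U_k;Y_k)-I(U_k;U_1,\dots,U_{k-1}).$$

We show that the rates $\max\{\Delta_k,0\}$ can be approached simultaneously, using blocks of length $N$ and a small $\eta>0$.

For each $k$ with $\Delta_k>0$, draw $2^{N(I(U_k;Y_k)-\eta)}$ independent words, with letters i.i.d. according to $p(u_k)$. Divide them equally into $2^{N(\Delta_k-2\eta)}$ bins.

The encoder treats the receivers in order. If $\Delta_k>0$, it picks from the bin of $M_k$ a word that is jointly typical with those already chosen. By the covering lemma [14], such a word exists with high probability. If $\Delta_k\le0$, it draws the $k$th word letter by letter from $p(u_k|u_1,\dots,u_{k-1})$. Finally, it draws the channel input from $p(x|u_1,\dots,u_m)$.

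A receiver with $\Delta_k>0$ looks for the unique bin that contains a word jointly typical with its output. The words in the wrong bins are independent of that output, so the packing lemma [14] shows that the error probability tends to zero. Fixing a good realization of all the random choices gives a deterministic code.

Letting $\eta\to0$ yields $SR^*(\mathfrak q)\ge\sum_k\max\{\Delta_k,0\}\ge\sum_k\Delta_k$. ∎
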